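# Phase transitions of the L-distance dominating set problem at infinite and negative temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L$-distance dominating set model gives weight $e^{-\beta|S|}$ to each set $S$ that comes within distance $L$ of every node of a graph. We ask how large the degrees must be before the model can have a phase transition at infinite or negative temperature, and we answer this question as $L\to\infty$. For fixed $\beta\le 1/8$ the critical maximum degree is $(C(\beta)+o(1))(1+e^{-\beta})^L$, where $C$ is explicit and has a corner at $\beta=0$. Below this degree every graph has a unique Gibbs measure, the energy density cannot jump, and the partition function can be approximated in randomized polynomial time. Above it uniqueness fails on some tree, and there is no such approximation scheme unless NP = RP. At $\beta=0$ the critical degree is $(5.8695\ldots+o(1))2^L$, and above it we construct graphs whose limiting energy density jumps exactly at $\beta=0$.

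**Keywords:** L-distance dominating set, negative temperature, belief propagation, microcanonical ensemble, approximate counting.

## 1 Introduction

A system with bounded energy can have negative temperature. The positive and negative branches meet at inverse temperature $\beta=0$, where the entropy is largest. The free energy $-\beta^{-1}\ln Z$ passes through infinity there even in a finite system, so this divergence is not a phase transition. A true transition requires coexisting states or a singularity of $\ln Z$ per particle. Hard constraints make this possible, because they still act at $\beta=0$.

Consider a graph $G=(V,E)$. The *ball* with centre $w$ is the set of nodes within distance $L$ of $w$. A set $S$ is an *$L$-distance dominating set* if it meets every ball. Its nodes are *occupied*, and the other nodes are *empty*. Let $Z_G(\beta)=\sum_S e^{-\beta|S|}$, summed over these sets. On an infinite graph, a Gibbs measure is a law on $L$-distance dominating sets whose conditional distributions in finite regions have these weights. For a sequence of finite graphs $G_n$ with $|V_n|\to\infty$, put
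$$\varphi(\beta)=\lim_n \frac{\ln Z_{G_n}(\beta)}{|V_n|},\qquad s(\rho)=\lim_{\delta\downarrow0}\limsup_n\frac{\ln\#\{S:\ \big||S|/|V_n|-\rho\big|<\delta\}}{|V_n|}.$$
The function $\varphi$ always exists along a subsequence. The energy density is $-\varphi'$, and $s$ is the microcanonical entropy.

Our work is prompted by Habibulla [1], who studied this model on random graphs by the cavity method, following the treatment of $L=1$ in [2]. That paper tabulates the energy at which $\beta$ turns negative, finds a concave entropy, and reports a discontinuous transition of the free energy at $\beta=0$. We ask: **at which degree does a true transition at infinite or negative temperature become possible?**

Let $z>0$ solve $ze^{z+1}=e^\beta$, and define
$$q=\frac{e^\beta}{1+e^\beta},\qquad c(\beta)=\frac{(1+z)^2}{z},\qquad \Delta_c(L,\beta)=\frac{c(\beta)}{\max(1,2q)}\,q^{-L}. \tag{1}$$
In the algorithmic statements $L,\Delta,\beta$ are fixed and $e^\beta$ is rational. FPRAS means fully polynomial randomized approximation scheme.

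**Theorem 1.** *Fix $\beta_0\le1/8$ and $\varepsilon\in(0,1)$. Let $L$ be sufficiently large and $\Delta\le(1-\varepsilon)\Delta_c(L,\beta_0)$. The following hold for all $\beta\le\beta_0$ on graphs of maximum degree at most $\Delta$.*

*(a) Every graph has a unique Gibbs measure.*

*(b) Along every sequence for which $\varphi$ exists, it is differentiable at $\beta$. At $\rho=-\varphi'(\beta)$ we have $s(\rho)=\beta\rho+\varphi(\beta)$, and $s$ is strictly concave on the range of these energies.*

*(c) There is an FPRAS for $Z_G(\beta)$.*

*For $\beta_0>1/8$ the same holds with $1-\varepsilon$ replaced by a sufficiently small positive constant depending on $\beta_0$.*

**Theorem 2.** *Fix $\beta\in\mathbb R$ and $\varepsilon>0$. Let $L$ be sufficiently large and $\Delta\ge(1+\varepsilon)\Delta_c(L,\beta)$. The following hold among graphs of maximum degree at most $\Delta$.*

*(a) Some tree has more than one Gibbs measure.*

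*(b) If $\beta=0$, there is a sequence for which $\varphi$ is not differentiable at $0$ and $s$ attains its maximum at two different energies.*

*(c) There is no FPRAS for $Z_G(\beta)$ unless NP = RP.*

*Table 1. The critical degree $\Delta_c=C(\beta)q^{-L}$.*

| $\beta$ | $-2$ | $-1$ | $-1/2$ | $0$ | $1/8$ |
|---|---|---|---|---|---|
| $C(\beta)$ | 23.11 | 10.45 | 7.58 | 5.87 | 5.24 |
| $1/q$ | 8.39 | 3.72 | 2.65 | 2 | 1.88 |

The closest earlier work concerns $L=1$ and $\beta=0$. Approximate counting is then tractable for $\Delta\le4$ by Liu and Lu [3], and hard for $\Delta\ge18$ by Bezáková, Galanis, Goldberg, Guo and Štefankovič [4]. For larger $L$ one can regard the balls as hyperedges. Hermon, Sly and Zhang [5] treat $k$-uniform hypergraphs up to degree of order $2^{k/2}$. The recent counting local lemma [6] requires $4ep(D+1)^2\le1$, for violation probability $p$ and dependency degree $D$. At $\beta=0$ neither condition reaches beyond $\Delta=O(2^{L/2})$, the square root of the true threshold. Stronger results for hypergraphs with small overlaps do not apply, since two balls can share almost all their nodes.

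We use the recursion of Weitz [7] and Liu and Lu [3], the weak-coupling form of the potential of Li, Lu and Yin [8], and space-time percolation as in [5, 9]. Our edge decoration extends the subdivision in [4]. Gadgets with matching fields but different mean sizes are an idea of Galanis, Štefankovič and Vigoda [10]. The new ingredients are the geometric estimates of Section 3 and their use to combine the recursion with percolation without losing a constant factor.

Section 2 derives (1) from belief propagation (BP) and proves Theorem 2. Section 3 studies balls in an arbitrary graph. Section 4 analyses the cavity equation and proves Theorem 1. Section 5 discusses the results.

## 2 Replica symmetry and its instability

Write $x_v=1$ if $v$ is empty, and call a set empty if all its nodes are empty. Put $\mu=e^\beta$. For independent Bernoulli($q$) variables $x_v$,
$$Z_G(\beta)=(1+e^{-\beta})^{|V|}\,\mathbb P(\text{no ball is empty}). \tag{2}$$
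A ball that contains another ball imposes no further constraint.

### 2.1 Belief propagation on decorated graphs

Let $d=\lfloor(1+\varepsilon/2)\Delta_c\rfloor$ and let $\Gamma$ be $d$-regular. Subdivide every link $uv$ once. To the middle node attach one pendant path of $L-1$ links if $\beta\le0$, and two such paths if $\beta>0$.

The ball centred at the tip of a path consists of that path, the middle node, and the neighbours of the middle node. Every ball of the new graph contains one of these. Summing over the added nodes therefore leaves, up to an explicit factor, the two-spin weight
$$\nu^{\sum_u x_u}\prod_{uv\in E(\Gamma)}(1-Jx_ux_v),\qquad J=\begin{cases}q^L,&\beta\le0,\\ 2q^{L+1}-q^{2L-1},&\beta>0,\end{cases} \tag{3}$$
with $\nu=\mu$. On a regular graph this is an antiferromagnetic Ising model in a uniform field. For later use we allow any $\nu$ that tends to $\mu$ as $L\to\infty$.

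The uniform BP equation for the cavity probability $p$ of being empty is
$$\frac p{1-p}=\nu(1-Jp)^{d-1}.$$
The slope of the iteration at this fixed point is $-(d-1)Jp(1-p)/(1-Jp)$. As $L\to\infty$ we have $dJ\to(1+\varepsilon/2)c(\beta)$. Hence $dJp$ tends to the root $y$ of
$$y(1+e^y/\mu)=(1+\varepsilon/2)c(\beta),$$
and the slope tends to $-y/(1+\mu e^{-y})$.

Both $y(1+e^y/\mu)$ and $y/(1+\mu e^{-y})$ increase with $y$. At $y=1+z$ we have $\mu e^{-y}=z$, so they equal $c(\beta)$ and $1$ respectively. The slope is thus less than $-1$ for large $L$. The decreasing BP map then has a two-cycle, and (3) has several Gibbs measures on the $d$-regular tree.

Filling in the decorations with their conditional laws gives distinct Gibbs measures on the decorated tree. This proves Theorem 2(a). Sly and Sun [11, Theorem 2] show that, unless NP = RP, an antiferromagnetic Ising model in the non-uniqueness region of the $d$-regular tree has no FPRAS on $d$-regular graphs. This proves Theorem 2(c).

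### 2.2 A discontinuous transition at β = 0

We construct two gadgets that exert the same field at $\beta=0$ but have different mean energies. Put $k=\lfloor L/2\rfloor+1$. Join a node $u$ of $\Gamma$ to a new node $o$ by a path of $L-k$ links. A *leg* is a path of $k$ links starting at $o$.

- Gadget A has three legs.
- Gadget B has two legs, each with its end leaf duplicated, and $k-2$ further leaves at $o$.

If $L$ is even, also join the first nodes after $o$ on different legs by links. Each gadget has $N=L+2k$ nodes besides $u$.

Every end of a leg is at distance $L$ from $u$. Ends of different legs are at distance $L+1$. All other pairs in the gadget together with $u$ are within distance $L$. So if $u$ is occupied, the gadget is unconstrained. If $u$ is empty, the forbidden occupied sets are those that consist of ends only and miss some leg:

- in A, the empty set, three singletons and three pairs;
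- in B, the empty set, four singletons and two pairs.

Each gadget forbids seven sets, but their total sizes are $9$ and $8$.

Let $\Gamma_n$ be locally tree-like $d$-regular bipartite graphs with uniform edge expansion and an automorphism $\iota$ exchanging the two sides. Bipartite double covers of typical random regular graphs have these properties, by Friedman's eigenvalue bound [12]. Decorate the links as in Section 2.1. Attach A to every node on one side and B to every node on the other. The resulting graph $G_n$ has maximum degree $d+1\le\Delta$.

At $\beta=0$ the marginal law on $\Gamma_n$ is (3) with $\nu=1-7\cdot2^{-N}$. It is invariant under $\iota$, and it lies in the non-uniqueness region for large $L$. Let $X_A$ and $X_B$ count the empty nodes on the two sides. For an antiferromagnetic two-spin system in this region on such graphs, $|X_A-X_B|/|V(\Gamma_n)|$ converges in probability to a positive constant [11, Theorem 5(b)].

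Let $M(x)$ be the conditional mean of $|S|$ given the configuration $x$ on $\Gamma_n$. Only the gadgets A and B break the symmetry of $M$, and the count above gives
$$M(x)-M(\iota x)=\frac{X_B-X_A}{2^N-7}.$$
Consequently
$$\operatorname{Var}|S|\ \ge\ \operatorname{Var}M\ \ge\ \tfrac14\,\mathbb E\big(M(x)-M(\iota x)\big)^2\ =\ \Omega(|V_n|^2).$$

Pass to a subsequence on which $\varphi$ exists and the law of $|S|/|V_n|$ converges. The limiting law is not a point mass. If $\varphi$ were differentiable at $0$, Chernoff's bound would make it one. Moreover, every $\rho$ in its support has the largest possible entropy, $s(\rho)=\varphi(0)$. This proves Theorem 2(b). ∎

## 3 Greedy selection of hubs and the geometry of balls

We turn to Theorem 1. Let $q_0$ be the value of $q$ at $\beta_0$, so that $\Delta=O(q_0^{-L})$. All estimates are for $L\to\infty$, uniformly in the graph and in $\beta\le\beta_0$. Components can be treated separately, and those with fewer than $L$ nodes are trivial. We therefore assume that $G$ is connected and has at least $L$ nodes.

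### 3.1 Greedy selection

Put $D=L^3$. We divide the nodes into *hubs* and *light* nodes. A light node is *thin* if it has fewer than $D$ light neighbours.

Initially all nodes are light. Whenever a light node has at least $D$ thin neighbours, make it a hub. On an infinite graph, inspect the nodes in a sequence that lists each of them infinitely often. A thin node never becomes a hub, and it stays thin. Hence at the end:

- every hub has at least $D$ light neighbours;
- every light node has fewer than $D$ thin neighbours.

Let $\mathcal B$ be the family of balls that are minimal under inclusion, and choose one centre for each. From now on, "ball" means a member of $\mathcal B$. The *interior* of a ball consists of the nodes within distance $L-1$ of its centre. Let $K_b$ be the set of light nodes in $b$, and call $b$ *small* if $|K_b|<D$.

A ball with a hub in its interior is not small. The interior of a small ball therefore consists of light nodes, and they are all thin. Since every interior has at least $L$ nodes, we have $|K_b|\ge L$ for all $b$.

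### 3.2 Three estimates

Put $r=q_0^{1/12}$.

**Lemma 1.** *There is $\gamma=o(1)$ such that $\sum_{b\ni v}|K_b|^2r^{|K_b|}$ is at most $\gamma$ for every light node $v$, and at most $\gamma q_0^{-L}$ for every hub $v$.*

*Proof.* At most $e^{O(L^2)}$ balls contain $v$. Each one that is not small contributes $e^{-\Omega(L^3)}$, so these are negligible.

Fix $1\le\ell\le L$. In a breadth-first tree from $v$, keep only the paths to those centres of small balls that lie at distance $\ell$. Let $T_i$ be level $i$ of the resulting tree. All its nodes other than $v$ are thin. Thus $|T_1|\le D$ if $v$ is light, and $|T_1|\le\Delta$ in any case.

Suppose that $1\le i\le j\le\min(2i,\ell)$. Take a node of $T_i$ and a centre below it. The descendants of that node in $T_j$ lie within distance $(\ell-i)+(j-i)\le L$ of the centre, so there are fewer than $D$ of them. Hence $|T_j|\le D|T_i|$, and repeated doubling gives
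$$|T_\ell|\le D^{\lceil\log_2L\rceil}|T_1|.$$
So a light node lies in $e^{o(L)}$ small balls, and a hub lies in $\Delta e^{o(L)}$. Each contributes at most $D^2r^L$. ∎

**Lemma 2.** *Let $b\ne b'$ be balls whose centres are at distance $\delta$.*

*(i) If both are small, then $|K_b\cap K_{b'}|\ge2(L-\delta)$.*

*(ii) If $b$ contains a hub, then $|K_b\cup K_{b'}|\ge6L/5$.*

*Proof.* Let $w,w'$ be the centres.

(i) Assume $\delta<L$. By minimality there is a node in $b\setminus b'$. A geodesic from $w$ to it has length greater than $L-\delta$, and each of its nodes is strictly closer to $w$ than to $w'$. Its first $L-\delta$ nodes lie in both interiors. Exchanging $b$ and $b'$ gives $L-\delta$ further such nodes.

(ii) We may assume that both balls are small and, by (i), that $\delta>2L/5$. A hub $u\in b$ is at distance exactly $L$ from $w$ and at least $L$ from $w'$. A geodesic from $w$ to $u$ contains $L$ light nodes.

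Put $t=\lceil L/5\rceil-1$. At least $t+1\ge L/5$ nodes lie within distance $t$ of $w'$, and they are light. If one of them were on the geodesic, it would be at least $L-t$ from $u$ and hence at most $t$ from $w$. This would give $\delta\le2t<2L/5$, a contradiction. ∎

The last estimate is a Kraft inequality. Define
$$\eta=\prod_{i\ge1}\max_{j\ge1}\,j\,q_0^{\,i(j-1)},$$
where $j$ runs over integers. The $i$th factor equals $1$ once $q_0^i\le1/2$, so $\eta$ is finite. If $\beta_0\le1/8$, then $q_0<2/3$ and $\eta=\max(1,2q_0)$.

**Lemma 3.** *Every hub $u$ satisfies $\sum_{b\ni u}q_0^{|K_b|}\le\eta\Delta q_0^L+\gamma$.*

*Proof.* If $|K_b|\ge3L/2$, then $q_0^{|K_b|}\le q_0^Lr^{|K_b|}$. By Lemma 1 these balls contribute at most $\gamma$.

The remaining balls are small, so their centres are at distance exactly $L$ from $u$. Keep the paths to these centres in a breadth-first tree from $u$. For one such ball $b$, let $j_i$ be the number of children of the node at level $i$ on the path to its centre. By Lemma 2(i), distinct centres are more than $L/4$ apart. Hence $j_i=1$ for $7L/8\le i<L$.

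For $1\le i<L$, each of the $j_i-1$ side branches at level $i$ starts with a path of $\min(i,L-i)$ light nodes that lie in $b$. These paths are disjoint, so
$$|K_b|\ge L+\sum_{i=1}^{L-1}(j_i-1)\min(i,L/8).$$
For large $L$ we have $q_0^{L/8}\le1/2$, and therefore
$$q_0^{|K_b|}\le\eta\,q_0^L\prod_{i=1}^{L-1}j_i^{-1}.$$
The product is the probability that a uniform downward walk from level $1$ reaches the centre of $b$. These products sum to $1$ below each child of $u$, and $u$ has at most $\Delta$ children. ∎

## 4 Solving the cavity equation on an arbitrary graph

### 4.1 The potential

Put
$$\psi(a)=\min(\sqrt a,\ a/\sqrt2),\qquad \psi_0=\psi(e^{-\beta_0}).$$
If $\beta_0\le1/8$, set $\kappa^2=1-\varepsilon/2$ and $\lambda=\kappa^2c(\beta_0)$. If $\beta_0>1/8$, set $\kappa=1/2$ and $\lambda=\psi_0$, and choose the constant in Theorem 1 so that $\eta\Delta q_0^L\le\lambda/2$. In both cases Lemma 3 gives, for large $L$,
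$$\sum_{b\ni u}q_0^{|K_b|}\le\lambda\qquad\text{for every hub }u. \tag{4}$$

**Lemma 4.** *If $\beta\le\beta_0$, $0\le y\le\lambda$ and $a=e^{y-\beta}$, then*
$$\frac a{1+a}\sqrt{y(\lambda-y)}\le\kappa\,\psi(a).$$

*Proof.* If $\beta_0>1/8$, the left side is at most $\lambda/2\le\psi(a)/2$.

Let $\beta_0\le1/8$. In this range $z<1$, so $c=c(\beta)=2+z+1/z$ decreases in $\beta$. Hence $\lambda-y\le\kappa^2(c-y)$, and it suffices to prove
$$y(c-y)\le\frac{(1+a)^2}a\qquad\text{and}\qquad y(c-y)\le\frac{(1+a)^2}2.$$

In the first inequality, the left side is concave in $y$ and the right side is convex. At $y=1+z$ both have value $c$ and slope $1/z-z$. This proves it.

For the second, $ze^z=\mu/e$ gives $z\le\mu/e$, and $e^z\le1+ze^z$ gives $1/z\le1+e/\mu$. Thus $c\le3+\mu/e+e/\mu$. Using $e^t\ge et$ we also have $(1+a)^2/2\ge\frac12+ey/\mu+ey/\mu^2$. The difference of the two sides is therefore at least
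$$\tfrac12+y^2-y\,(3+\mu/e-e/\mu^2).$$
The bracket is at most $3+e^{-7/8}-e^{3/4}<1.31<\sqrt2$, so the difference is positive. ∎

### 4.2 Response to fields and boundary conditions

Fix a finite region $U\subseteq V$ and two configurations $\sigma^0,\sigma^1$ outside it. In the *reference law*, the $x_v$ with $v\in U$ are independent Bernoulli($q$) variables. An independent bit $\tau$, with any nondegenerate law, selects the outside configuration $\sigma^\tau$. The *depth* of a node is its distance from $V\setminus U$, and is infinite if $U=V$.

An *instance* $I=(F,\Lambda)$ consists of a family $F$ of balls meeting $U$ and a set $\Lambda$ of hubs of depth greater than $2L$. Let $\mathbb P_I$ be the reference law conditioned on $\Lambda$ being empty and no ball of $F$ being empty. Occupying all of $U\setminus\Lambda$ satisfies these conditions for either value of $\tau$.

We use two elementary facts. First, a node of $U\setminus\Lambda$ is empty with conditional probability at most $q$, whatever the other variables are. Second, conditioning on a hub of depth greater than $2L$ gives the remaining variables the law of another instance. An empty hub is added to $\Lambda$, and for an occupied hub we delete the balls through it.

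Now tilt all laws by $e^{hW}$, where
$$W=\xi_*\tau+\sum_{\text{hubs }v\in U}\xi_vx_v.$$
A prime denotes $d/dh$ at $h=0$, so that $(\mathbb E_If)'=\operatorname{Cov}_I(f,W)$. Write $\|\xi\|=\max_v|\xi_v|$, the maximum being over hubs, and $\|W\|=\max|W|$.

For a hub $u\notin\Lambda$ of depth greater than $2L$, put $p_u=\mathbb P_I(x_u=1)$ and $a_u=(1-p_u)/p_u\ge e^{-\beta}$. For $R\ge2L$ define
$$A_R=\max\frac{|(\ln p_u)'|}{\psi(a_u)},$$
over all instances and all hubs $u\notin\Lambda$ of depth greater than $R$. If there are none, set $A_R=0$.

**Lemma 5.** *Let $Q$ be a set of hubs of depth greater than $R$, and let $P=\mathbb P_I(Q\text{ is empty})$. Then $|P'|\le A_R\sqrt{P(1-P)}$.*

*Proof.* By the chain rule, $P=\prod_{v\in Q\setminus\Lambda}p_v$, with the factors taken in successive instances. So $|(\ln P)'|\le A_R\sum\psi(a_v)$. By the definition of $\psi$,
$$\Big(\sum_v\psi(a_v)\Big)^2\le\sum_va_v+\sum_{v<v'}a_va_{v'}\le\prod_v(1+a_v)-1=\frac{1-P}P.\qquad∎$$

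We cannot treat light nodes in the same way, because fixing them to be empty would shrink other constraints and destroy (4). The next lemma handles them without conditioning on them.

**Lemma 6.** *Let $m\ge1$, and let $K$ be a set of light nodes of depth greater than $R+2Lm$. With $\alpha=|K|r^{|K|}$,*
$$|\mathbb P_I(K\text{ is empty})'|\le\alpha\Big(\frac{\gamma A_R}{1-q}+\gamma^m\|W\|\Big).$$
*If $K=K_b$ for a ball $b\notin F$ that contains a hub, the same holds with $\alpha=q_0^L|K|r^{|K|}$.*

*Proof.* Condition on the hubs and on $\tau$. Call a ball of $F$ *active* if all its nodes other than the light nodes of $U$ are empty. The light nodes of $U$ then have the product law conditioned on no active ball being empty.

We generate this law by a heat-bath scan. At times $t=\dots,-1,0$, visit the light nodes of $U$ in a fixed cyclic order, and let $v(t)$ be the node visited. Toss independent coins $\omega_t$ with $\mathbb P(\omega_t=1)=q$. Node $v(t)$ becomes empty if $\omega_t=1$ and this empties no active ball. Otherwise it becomes occupied. A sweep in which every coin is $0$ erases the past, so the state at time $0$ is almost surely well defined and has the required law.

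Let $f_\omega$ be the indicator that $K$ is empty at time $0$, viewed as a function of the hubs and $\tau$. The tilt does not affect the coins, so
$$\mathbb P_I(K\text{ is empty})'=\mathbb E_\omega\operatorname{Cov}_I(f_\omega,W). \tag{5}$$

*The cluster.* Let $\Theta(K',t)$ be the set of times of the last visits, up to time $t$, to the nodes of $K'$. The *root* has time set $\Theta_0=\Theta(K,0)$. A *cell* is a pair $(b',t)$ with $b'\in F$, $b'\subseteq U$ and $v(t)\in K_{b'}$, and its time set is $\Theta(K_{b'},t)$. The root or a cell is *open* if all coins in its time set equal $1$. Two of these objects are adjacent if their time sets meet.

If the root is open, let $N_j$ count the cells at distance $j$ from it in its open cluster. Otherwise put $N_j=0$. These numbers depend only on the coins. We claim that
$$\mathbb E_\omega N_j\le\alpha\gamma^j\qquad(j\ge1). \tag{6}$$

Along a shortest chain $\Theta_0,\dots,\Theta_j$, nonconsecutive sets are disjoint. Hence $|\bigcup\Theta_i|\ge\frac12\sum|\Theta_i|$, and the chain is open with probability at most $\prod_ir^{|\Theta_i|}$.

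In the special case $K=K_b$, the first cell belongs to a ball other than $b$. Lemma 2(ii) then also gives $|\bigcup\Theta_i|\ge6L/5$. Averaging the two bounds with weights $1/6$ and $5/6$ yields
$$\Big|\bigcup\Theta_i\Big|\ge L+\tfrac1{12}\sum|\Theta_i|,$$
which gains the factor $q_0^L$.

A given time belongs to at most $|K_{b'}|$ cells of each ball $b'$. So by Lemma 1, the sum of $|\Theta'|r^{|\Theta'|}$ over the cells meeting a time set $\Theta$ is at most $\gamma|\Theta|$. Summing over the chain from its last cell to its first proves (6).

*The covariance.* If the root is not open, then $f_\omega=0$. If $N_m>0$, we use $|\operatorname{Cov}_I(f_\omega,W)|\le\|W\|$.

In the remaining case the cluster has $N=\sum_{j<m}N_j$ cells. Every ball that meets $K$ or a ball of the cluster consists of nodes of depth greater than $R$. Suppose that a ball $b'$ blocks an update at a time $t$ belonging to the root or the cluster. Then $(b',t)$ is an open cell, and it belongs to the cluster. By induction on time, $f_\omega$ depends only on which balls of the cluster are active.

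To determine this, go through these balls in turn. In each, reveal hubs until one is known to be occupied or none remain. At most $N$ answers are "occupied", and each answer is "occupied" with conditional probability at least $1-q$. The expected number of questions is thus at most $N/(1-q)$.

Now $\mathbb E_If_\omega$ is a multilinear function of the branching probabilities of this decision tree. Each partial derivative is bounded in absolute value by the probability of reaching the corresponding question. By Lemma 5, each branching probability has derivative at most $A_R/2$ in absolute value. Hence
$$|\operatorname{Cov}_I(f_\omega,W)|\le\frac{NA_R}{2(1-q)}.$$
The lemma follows from (5), (6) and $\sum_{j\ge1}\gamma^j\le2\gamma$. ∎

**Proposition 7.** *Put $\kappa_1=(1+\kappa)/2<1$. For large $L$, all $R\ge2L$ and all $m\ge1$,*
$$A_{R+2L(m+1)}\le\kappa_1A_R+\frac{\|\xi\|+\gamma^m\|W\|}{\psi_0}.$$

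*Proof.* Take an instance $(F,\Lambda)$ and a hub $u\notin\Lambda$ of depth greater than $R+2L(m+1)$. Let $b_1,\dots,b_k$ be the balls of $F$ through $u$. Let $\pi_i$ be the probability that $b_i$ is empty in the instance
$$\big(F\setminus\{b_i,\dots,b_k\},\ \Lambda\cup\{u\}\big).$$
Restoring these balls one at a time gives the exact cavity equation
$$\frac{p_u}{1-p_u}=e^{\beta+h\xi_u}\prod_{i=1}^k(1-\pi_i). \tag{7}$$

Write $\pi_i=P_ig_i$. Here $P_i$ is the probability that the hubs of $b_i$ are empty, and $g_i$ is the conditional probability that $K_{b_i}$ is then empty. At $h=0$ we have $g_i\le q_0^{|K_{b_i}|}\le q_0^L$, so $\sum g_i\le\lambda$ by (4).

Put $y=\sum\pi_i\le\lambda$. Lemma 5 and the Cauchy–Schwarz inequality give
$$\sum_ig_i|P_i'|\le A_R\sum_ig_i\sqrt{P_i(1-P_i)}\le A_R\sqrt{y(\lambda-y)}.$$
The ball $b_i$ is absent from the instance that defines $g_i$. The special case of Lemma 6, together with Lemma 1, therefore gives
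$$\sum_i|g_i'|\le\gamma\Big(\frac{\gamma A_R}{1-q}+\gamma^m\|W\|\Big).$$
Differentiating (7), we obtain
$$|(\ln p_u)'|\le\|\xi\|+\gamma^m\|W\|+\frac{A_R}{1-q_0^L}\Big(\frac{a_u}{1+a_u}\sqrt{y(\lambda-y)}+\frac{\gamma^2}{1-q_0}\Big).$$

Equation (7) also shows that $e^{y-\beta}\le a_u\le(1+o(1))e^{y-\beta}$. By Lemma 4, the first term in the bracket is at most $(\kappa+o(1))\psi(a_u)$. Dividing by $\psi(a_u)\ge\psi_0$ finishes the proof. ∎

### 4.3 Canonical ensemble

Take $W=\tau$. Then $\|\xi\|=0$ and $A_{2L}\le1/\psi_0$. Applying Proposition 7 $m$ times gives
$$A_{2L+2Lm(m+1)}\le\frac1{\psi_0}\Big(\kappa_1^m+\frac{\gamma^m}{1-\kappa_1}\Big).$$
Thus $A_R\to0$ as $R\to\infty$, uniformly in $G$, $U$, $\sigma^0$, $\sigma^1$ and the law of $\tau$.

Let $F$ consist of all balls meeting $U$, let $\Lambda=\emptyset$, and let $Q$ be a finite set of nodes. Factor $\mathbb P_I(Q\text{ is empty})$ into its hub part and its conditional light part. By Lemmas 5 and 6, its derivative tends to zero as the depth of $Q$ grows. Choose the reference law of $\tau$ so that $\mathbb P_I(\tau=1)=1/2$. This derivative then equals
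$$\tfrac14\big[\mathbb P(Q\text{ is empty}\mid\sigma^1)-\mathbb P(Q\text{ is empty}\mid\sigma^0)\big].$$
So the influence of the boundary condition vanishes uniformly. The events "$Q$ is empty" determine a measure, and a Gibbs measure exists by compactness. This proves Theorem 1(a).

### 4.4 Microcanonical ensemble

Let $G$ be finite, and let $\rho_G(\beta)$ be the mean of $|S|/|V|$. For a node $v$, let $U$ consist of the nodes within distance $R$ of $v$. By Section 4.3, the occupation probability of $v$ at $\beta$ varies by at most some $\epsilon_R\to0$ over boundary conditions. For a fixed boundary condition, its derivative in the inverse temperature is at most $|U|\le(\Delta+1)^R$ in absolute value. Therefore, for every $\beta'$,
$$|\rho_G(\beta')-\rho_G(\beta)|\le\epsilon_R+(\Delta+1)^R|\beta'-\beta|.$$
The functions $\rho_G$ are thus equicontinuous at $\beta$, and every limit $\varphi$ is differentiable there.

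By Chernoff's bound, $|S|/|V_n|$ concentrates at $\rho=-\varphi'(\beta)$. It follows that
$$s(\rho)=\beta\rho+\varphi(\beta)=\min_{\beta'}\big(\beta'\rho+\varphi(\beta')\big).$$
Since $\varphi$ is differentiable at $\beta$, this $\beta$ is a minimizer for no other energy. Hence on the stated range, $s$ has at each point a supporting line that touches it only there. This proves Theorem 1(b).

### 4.5 The counting algorithm

Let $U=V$ be finite, with $n$ nodes, and take $\xi_*=0$ and $\|\xi\|\le1$. Now $A_R=A$ does not depend on $R$. Letting $m\to\infty$ in Proposition 7 gives $A\le1/(\psi_0(1-\kappa_1))$. Choosing the signs of the $\xi_v$ suitably, Lemma 5 yields
$$\sum_{\text{hubs }v}|\operatorname{Cov}_I(x_u,x_v)|\le A/2$$
for every hub $u$ in every instance. By (7), $p_u$ is bounded below by a positive constant, and $p_u\le q$.

The influence matrix of the hubs has zero diagonal and off-diagonal entries $\operatorname{Cov}_I(x_u,x_v)/(p_u(1-p_u))$. Under any conditioning that leaves $j+1$ hubs free, its absolute row sums are thus at most $\theta_j=\min(C_1,qj)$, for a constant $C_1$.

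Anari, Liu and Oveis Gharan [13, Theorem 1.3] show that, under such bounds, Glauber dynamics on $k$ binary variables has spectral gap at least $k^{-1}\prod_{j=1}^{k-1}(1-\theta_j/j)$. Here this is $n^{-O(1)}$, and every hub configuration has probability at least $e^{-O(n)}$. So Glauber dynamics for the marginal law of the hubs mixes in polynomial time, for every $F$.

Given the hubs, we sample the light nodes by $m$ sweeps of the scan in Lemma 6, starting with all of them occupied. If $N_m=0$ for $K=\{v\}$, the cluster of $v$ lies within the last $m$ sweeps, and $v$ receives its stationary value. By (6), the total variation error is at most $n\gamma^m$.

This sampler also implements the hub updates. Delete the balls through $u$, set $u$ empty, and fix the other hubs. The conditional odds that $u$ is empty equal $\mu$ times the probability that none of the deleted balls is empty. Sampling estimates this probability to any inverse-polynomial accuracy. We can therefore sample $\mathbb P_{(F,\emptyset)}$ to inverse-polynomial accuracy in polynomial time.

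Finally, list $\mathcal B$ as $b_1,b_2,\dots$ and put $F_i=\{b_1,\dots,b_{i-1}\}$. By (2),
$$Z_G(\beta)=(1+e^{-\beta})^n\prod_i\big(1-\mathbb P_{(F_i,\emptyset)}(b_i\text{ is empty})\big).$$
There are at most $n$ factors, each at least $1/2$. Estimating them by sampling gives an FPRAS and proves Theorem 1(c). ∎

## 5 Discussion

At infinite temperature and large $L$, three phenomena first become possible at the same maximum degree, $(5.8695\ldots+o(1))2^L$. They are coexistence of Gibbs measures, a jump of the energy density, and hardness of approximate counting. Below this degree the canonical and microcanonical ensembles agree on the whole negative temperature branch. In particular, regular graphs of fixed degree have no discontinuous transition at $\beta=0$ once $L$ is large. Our estimates are asymptotic and do not cover the values $L\le6$ simulated in [1].

The critical degree is itself singular at $\beta=0$, where the slope of $\ln C(\beta)$ drops by $1/2$. The reason is geometric. A second pendant path doubles the number of constraints on a link and adds one node to each of them. This multiplies the coupling by about $2q$, which exceeds $1$ exactly at positive temperature. Lemma 3 shows that for $\beta\le1/8$ no other arrangement does better.

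Several questions remain. The bound $1/8$ comes from the elementary estimate in Lemma 4, and for larger $\beta$ we have located the critical degree only up to a constant factor. We have not determined the threshold for any fixed $L$. We also do not prove whether the entropy in Theorem 2(b) dips between its two maxima or stays flat.
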